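# An Isoperimetric Law for the Variance of $k_n$-Nearest Neighbor Estimators of Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask how small the variance of the $k_n$-nearest neighbor estimator of entropy in $\mathbb R^p$ can be when $k_n\to\infty$ and $k_n/n\to0$. For the uniform distribution on a bounded Lipschitz set, the estimator is shown to be asymptotically normal about its mean. Its variance is asymptotically the sum of an interior term of order $1/(nk_n)$ and a perimeter term that grows with $k_n$. Among almost everywhere continuous densities, leaving aside uniform densities on sets of infinite perimeter, the least asymptotic variance is an explicit multiple of $n^{-(p+2)/(p+1)}$. It is attained only by uniform distributions on balls, with $k_n$ asymptotic to an explicit multiple of $n^{1/(p+1)}$.

**Key words:** entropy estimator, $k_n$-nearest neighbor, asymptotic variance, isoperimetric inequality.

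**Mathematics Subject Classification:** primary 62G05; secondary 60D05, 60F05, 94A17.

## 1. INTRODUCTION AND PRELIMINARIES

Nearest neighbor estimates of entropy are used to evaluate the configurational entropy of molecules and to test goodness of fit. In both applications one has to choose the number of neighbors, and the usual reason for taking more of them is to reduce the variance. This paper studies how far that reduction can go.

Let $X_1,\dots,X_n$ be independent random vectors in $\mathbb R^p$ with a common probability density function (p.d.f.) $f$, whose entropy is

$$H(f)=-\int f(x)\log f(x)\,dx. \tag{1}$$

Let $R_{i,n}$ be the distance from $X_i$ to its $k_n$th nearest neighbor in the sample, $c_p$ the volume of the unit ball ($c_0=1$), and $\psi$ the digamma function. Extending the constructions of Kozachenko and Leonenko [2] and Singh *et al.* [3], Mnatsakanov *et al.* [1] studied the estimator

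$$\hat G_n=\frac1n\sum_{i=1}^n\log\frac{nc_pR_{i,n}^p}{e^{\psi(k_n)}} \tag{2}$$

with a growing number of neighbors. Throughout, $p$ and $f$ are fixed, and $k=k_n$ satisfies

$$k\to\infty,\qquad k/n\to0. \tag{3}$$

For fixed $k$, variance asymptotics and central limit theorems for statistics of this type were obtained by Baryshnikov *et al.* [4], Penrose and Yukich [5], and Delattre and Fournier [6]. For growing $k$, Sricharan *et al.* [7] treated a sample-splitting variant of (2). Berrett *et al.* [8] proved, under smoothness and tail conditions on $f$ and growth conditions on $k$, that

$$n\operatorname{Var}\hat G_n\to\operatorname{Var}\log f(X_1). \tag{4}$$

The right-hand side of (4) vanishes exactly when $f$ is uniform, a case that the conditions for (4) exclude. For the uniform distribution on an interval, the rate $(nk_n)^{-1/2}$ was conjectured in [1]. The conjecture rested on simulations and on an analogy with estimators based on $m$-spacings (Cressie [9], van Es [10]). It suggests that the variance might be brought arbitrarily close to the order $n^{-2}$. We therefore ask: *if both $f$ and $k_n$ may be chosen, how small can $\operatorname{Var}\hat G_n$ be, and which distribution makes it smallest?*

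The answer depends on the shape of the support. Let $|D|$ and $\operatorname{Per}(D)$ denote the volume and the perimeter of a set $D$. For the uniform distribution on a bounded Lipschitz set $D$, Theorem 2.1 shows that $n\operatorname{Var}\hat G_n$ is asymptotic to

$$s_n^2(D)=\frac{\sigma_p^2}{k}+p\,\tau_p^2\,J(D)\Big(\frac kn\Big)^{1/p},\qquad J(D)=\frac{\operatorname{Per}(D)}{p\,c_p^{1/p}|D|^{1-1/p}} . \tag{5}$$

Thus, once $k$ exceeds the order $n^{1/(p+1)}$, more neighbors increase the variance. Theorem 2.2 gives lower bounds for almost everywhere (a.e.) continuous densities, other than uniform densities on sets of infinite perimeter. In Corollary 2.1 the isoperimetric inequality then singles out the balls within this class.

The nearest precedent we know for the threshold is Hall [11], who found that the behavior of $m$-spacings tests of uniformity changes when $m$ grows faster than $\sqrt n$. Variances of surface order for other geometric statistics were studied by Yukich [12].

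We now define the constants in (5). Put

$$\ell(t)=\frac{c_{p-1}}{p\,c_p}\,t\Big(1-\frac{t^2}4\Big)^{(p-1)/2}\mathbf 1\{t<2\}-2\cdot\mathbf 1\{t\le1\},\qquad \sigma_p^2=\frac p2\int_0^2\ell(t)^2t^{p-1}dt. \tag{6}$$

For example, $\sigma_1^2=\frac{11}6$ and $\sigma_2^2=\frac43+\frac{\sqrt3}{2\pi}+\frac4{3\pi^2}$. Next, let $B(y,s)$ be the ball with center $y$ and radius $s$. For a function $g\ge0$ define $m_y$, $\rho_y$, $w_y$ by

$$m_y(s)=\frac1{c_p}\int_{B(y,s)}g,\qquad m_y(\rho_y)=1,\qquad w_y=\frac p{\rho_y\,m_y'(\rho_y)}, \tag{7}$$

where $c_pm_y'(s)$ is the surface integral of $g$ over $\partial B(y,s)$. Put

$$h[g](x)=1+p\log\rho_x-\frac1{c_p}\int w_y\,\mathbf 1\{|x-y|\le\rho_y\}\,g(y)\,dy. \tag{8}$$

If $g$ is a positive constant, then $h[g]=-\log g$. If $g$ is the indicator of a half-space $\mathbb H$, then $h[g](x)=h(t)$ depends only on the depth $t>0$ of $x$ in $\mathbb H$. In that case $\rho_y=w_y=1$ at depths greater than 1, while $1<\rho_y\le2-t$ and $w_y\ge1$ at depth $t<1$. Hence $h(t)=0$ for $t>2$ and $h(t)<0$ for $1<t<2$. We set

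$$\tau_p^2=\int_0^2h(t)^2dt>0 .$$

**Remark 1.** The results of Section 2 concern fluctuations about the mean. The bias is added, for the uniform distribution on an interval, in Section 3. Bounded $k$ and $k$ proportional to $n$ are not treated.

## 2. ASYMPTOTIC VARIANCE AND NORMALITY

We magnify the sample by the factor $1/r$, where

$$r=\big(k/(nc_p)\big)^{1/p},\qquad Y_i=X_i/r,\qquad \mathcal Y_n=\{Y_1,\dots,Y_n\}.$$

Let $R(y,\mathcal Y)$ be the distance from $y$ to the $k$th nearest point of $\mathcal Y\setminus\{y\}$, and let $S(\mathcal Y)=\sum_{y\in\mathcal Y}p\log R(y,\mathcal Y)$. Then $n\hat G_n-S(\mathcal Y_n)$ is nonrandom.

Let $\mathcal P$ be a Poisson process on $\mathbb R^p$ with intensity $\mu(dx)=(k/c_p)\,dx$, so that unit balls have mass $k$. Write $\Delta_zT(\mathcal Y)=T(\mathcal Y\cup\{z\})-T(\mathcal Y)$. The letters $C,c$ denote positive constants not depending on $n$, and inequalities are meant for large $n$. We first collect some standard facts.

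**Lemma 2.1.** (i) *A square integrable $T=T(\mathcal P)$ has the orthogonal expansion $T=\mathbf ET+\sum_{j\ge1}I_j(t_j)/j!$, with kernels $t_j(z)=\mathbf E\Delta_{z_1}\cdots\Delta_{z_j}T$, and $\mathbf EI_j(t_j)^2=j!\int t_j^2\,d\mu^j$. For integrable kernels, $I_j$ is the pathwise integral with respect to $(\mathcal P-\mu)^j$ off the diagonals.*

(ii) *Let $A$ be bounded. Let the variables $T_y$ have moments of each order bounded in $y$, and kernels $t_{y,j}$, where $t_{y,0}=\mathbf ET_y$. Then $\sum_{y\in\mathcal P\cap A}T_y(\mathcal P\setminus\{y\})$ has kernels*

$$\int_At_{y,j}(z)\,\mu(dy)+\sum_{l=1}^j\mathbf 1_A(z_l)\,t_{z_l,j-1}\big((z_i)_{i\ne l}\big). \tag{9}$$

(iii) *If $U$ is the $k$th arrival time of a unit rate Poisson process $N$, then for $q\ge2$*

$$\|(U-k)+(N(k)-k)\|_q\le C_qk^{1/4}. \tag{10}$$

(iv) *Let the $Y_i$ be uniform on a set of $\mu$-mass $n$. If $T\ge0$ depends only on the points in a subset of mass at most $n/2$, then $\mathbf ET(\mathcal Y_n)\le C\,\mathbf ET(\mathcal P)$.*

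*Proof.* For (i) see Last and Penrose [13], Chapters 12 and 18. Part (ii) follows by taking differences and using Mecke's formula.

Part (iii) is a moment form of Bahadur's representation. The variable in (10) is the increment of the martingale $N(u)-u$ between the times $U$ and $k$. Its quadratic variation over that interval is $|N(k)-k|$, so the Burkholder–Davis–Gundy inequality applies.

In (iv), let the subset have mass $\theta n$. On configurations with $m$ points in it, the likelihood ratio of the two laws is $\mathbf P\{\mathrm{Poi}((1-\theta)n)=n-m\}/\mathbf P\{\mathrm{Poi}(n)=n\}\le C$. □

The first theorem gives the variance and the limit law for uniform distributions.

**Theorem 2.1.** *Let $f$ be uniform on a bounded open set $D$ with Lipschitz boundary (a finite union of intervals if $p=1$). Under* (3),

$$n\operatorname{Var}\hat G_n\sim s_n^2(D)\qquad\text{and}\qquad\frac{\sqrt n\,(\hat G_n-\mathbf E\hat G_n)}{s_n(D)}\xrightarrow{d}N(0,1).$$

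*Proof.* A dilation shifts $\hat G_n$ by a constant, so let $|D|=1$. Then $D_n=D/r$ has mass $n$, and the claimed variance of $S(\mathcal Y_n)$ is

$$v_n=\sigma_p^2\,n/k+\tau_p^2\operatorname{Per}(D)\,nr\to\infty. \tag{11}$$

We write $T\approx T'$ if $\mathbf E(T-T')^2=o(v_n)$.

*Step 1: the boundary layer.* Let $m_y,\rho_y,w_y$ and $h_n=h[g]$ correspond to $g=\mathbf 1_{D_n}$, and let $d(y)=\operatorname{dist}(y,\partial D_n)$. By the interior cone condition there are $\kappa,s_0>0$, with $(3s_0)^p\le1/2$, such that

$$\kappa ps^{p-1}\le m_y'(s)\le ps^{p-1},\qquad y\in D_n,\quad0<s\le L:=s_0/r. \tag{12}$$

Hence $1\le\rho_y\le\kappa^{-1/p}$ and $w_y\le1/\kappa$. On $D_n$ the function $h_n$ is bounded, and it vanishes where $d(x)>1+\kappa^{-1/p}$.

Call a depth $t>0$ *regular* if $t\ne1$ and, in the half-space, the set $\{y\in\mathbb H:|x-y|=\rho_y\}$ is null for $x$ at depth $t$. By Fubini's theorem a.e. depth is regular.

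At a.e. $b\in\partial D$ there is a tangent plane, with inner normal $\nu$. On bounded sets, $D_n-b/r$ then lies between the half-spaces $\{x\cdot\nu>\pm o(1)\}$. Let $y=b/r+x$ with $x\cdot\nu$ regular. It follows that $\rho_y$ and $w_y$ tend to their half-space values, and that

$$\frac{p\,m_y(s)}{s\,m_y'(s)}-w_y\to0\quad\text{whenever }s-\rho_y\to0. \tag{13}$$

By bounded convergence, $h_n(y)\to h(x\cdot\nu)$.

Suppose that uniformly bounded functions $\varphi_n$ vanish for $d(y)>C$ and satisfy $\varphi_n(b/r+x)\to\varphi(x\cdot\nu)$ for all such $b$ and $x$. Then

$$r^{p-1}\int_{D_n}\varphi_n(y)\,dy\to\operatorname{Per}(D)\int_0^\infty\varphi(t)\,dt. \tag{14}$$

To see this, use a partition of unity, write $y=b/r+se$ in a chart where $\partial D$ is a graph in the direction $e$, and apply dominated convergence. In particular, $n\operatorname{Var}h_n(Y_1)\sim\tau_p^2\operatorname{Per}(D)\,nr$.

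*Step 2: expansion for the Poisson process.* A grid of cubes of side $L$ cuts $D_n$ into a bounded number of pieces $A$. Each $\partial A$ meets $O(r^{1-p})$ unit cubes, and $kr^{1-p}=c_pnr$. Therefore

$$\mu\{y:\operatorname{dist}(y,\partial A)\le t\}\le C(1+t)^pnr. \tag{15}$$

For $y\in D_n$, never counting $y$ itself, put

$$\xi_y=p\log\big(R(y,\mathcal P\cap D_n)\wedge L\big),\qquad U_y=kR(y,\mathcal P)^p,$$

$$Z_y=\frac{\mathcal P(B(y,1))}k-1,\qquad Z_y'=\frac{\mathcal P(B(y,\rho_y)\cap D_n)}k-1,\qquad W_y=\frac{U_y}k-1+Z_y .$$

Define $\varepsilon_y$ by

$$\xi_y=(p\log\rho_y-w_yZ_y')-\tfrac12Z_y^2+W_y+\varepsilon_y. \tag{16}$$

Let $\omega(t)$ be the fraction of a unit ball covered by its translate at distance $t$, and put $\tilde\omega(t)=\omega(t)-t\omega'(t)/p$. Since $\omega'(t)=-(c_{p-1}/c_p)(1-t^2/4)^{(p-1)/2}$ for $t<2$, we have $\ell=\tilde\omega-\omega-2\cdot\mathbf 1_{[0,1]}$. Write $\ell_A(z_1,z_2)=\ell(|z_1-z_2|)\mathbf 1_A(z_1)\mathbf 1_A(z_2)$, and similarly for other functions of the distance.

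We sum the four terms of (16) over $y\in\mathcal P\cap A$. By (9), the first sum has only two nonzero kernels. The first of them is

$$g_A(x)=\mathbf 1_A(x)\,p\log\rho_x-\frac{\mathbf 1_{D_n}(x)}{c_p}\int_Aw_y\mathbf 1\{|x-y|\le\rho_y\}\,dy.$$

The second is $-(2/k)(\mathbf 1_{[0,1]})_A$, up to an *edge error*. By this we mean a kernel of size $O(1/k)$ supported on pairs within a bounded distance of each other and of $\partial A$. By (15), an edge error has variance $O(nr/k)=o(v_n)$.

The variable $Z_y^2$ has mean $1/k$ and kernels $k^{-2}\mathbf 1_{B(y,1)}$ and $2k^{-2}\mathbf 1_{B(y,1)}^{\otimes2}$. By (9), the sum of the terms $-Z_y^2/2$ has second kernel $-\omega_A/k$, up to an edge error and a term $O(k^{-2})$ on a set of measure $O(nk)$. Its first and third kernels are $O(k^{-1})$ and $O(k^{-2})$, on sets of measure $O(n)$ and $O(nk^2)$ respectively. These last three terms have variance $O(n/k^2)=o(v_n)$.

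For the remaining sums we prove in the Appendix that

$$\sum_{y\in\mathcal P\cap A}W_y\approx\frac1{2k}I_2(\tilde\omega_A), \tag{17}$$

$$\operatorname{Var}\sum_{y\in\mathcal P\cap A}\varepsilon_y=o(v_n). \tag{18}$$

Note that the Bahadur remainders $W_y$ contribute to the leading interior term. Altogether, for some nonrandom $\alpha_A$,

$$\sum_{y\in\mathcal P\cap A}\xi_y\approx\alpha_A+I_1(g_A)+\frac1{2k}I_2(\ell_A). \tag{19}$$

*Step 3: return to the sample.* Both sides of (19) are pathwise functions of the points of $D_n$ within distance $L$ of $A$. This set has mass at most $n/2$. By Lemma 2.1 (iv), relation (19) remains true with $\mathcal Y_n$ in place of $\mathcal P$.

Now sum over $A$. The truncation at $L$ changes $S(\mathcal Y_n)$ by at most $Cn$, and only with probability at most $ne^{-cn}$. Further, $\sum_Ag_A=h_n-1$ on $D_n$, and constants integrate to zero against $\mathcal Y_n-\mu$ on $D_n$. Put

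$$\bar h=h_n-\mathbf Eh_n(Y_1),\qquad q=\frac1{2k}\sum_A\ell_A,\qquad q_1(x)=\mathbf Eq(x,Y_1),$$

$$\bar q(x,x')=q(x,x')-q_1(x)-q_1(x')+\mathbf Eq_1(Y_1).$$

Since $|q_1|\le C/n$, the pathwise integral $I_2(q)$ differs from $\sum_{i\ne j}\bar q(Y_i,Y_j)$ by $O(1)$. Hence

$$S(\mathcal Y_n)-\mathbf ES(\mathcal Y_n)\approx\sum_i\bar h(Y_i)+\sum_{i\ne j}\bar q(Y_i,Y_j). \tag{20}$$

The two sums are orthogonal. By (6) and (15), the second has variance

$$2n(n-1)\,\mathbf E\bar q(Y_1,Y_2)^2\sim2\int q^2\,d\mu^2\sim\sigma_p^2\,n/k. \tag{21}$$

Together with Step 1, this gives $\operatorname{Var}S(\mathcal Y_n)\sim v_n$.

*Step 4: normality.* We use the martingale method of Hall [14]. The right-hand side of (20) is the sum of the martingale differences $\eta_i=\bar h(Y_i)+2\sum_{j<i}\bar q(Y_i,Y_j)$. We have

$$|\bar q|\le C/k,\qquad \sup_x\mathbf E|\bar q(x,Y_1)|\le C/n,\qquad \mathbf E\bar h^2+\mathbf E\bar h^4\le Cr.$$

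Rosenthal's inequality gives $\sum_i\mathbf E\eta_i^4\le Cn(r+k^{-2})=o(v_n^2)$.

The integral operator $\mathcal Q$ with kernel $\bar q$, on $L_2$ of the law of $Y_1$, has norm at most $C/n$. Let $q_2$ be the kernel of $\mathcal Q^2$. Then $q_2(x,x)\le C/(nk)$ and $\mathbf Eq_2(Y_1,Y_2)^2\le C/(n^3k)$. The conditional variance of $\eta_i$ is

$$\mathbf E\bar h^2+4\sum_{j<i}\mathcal Q\bar h(Y_j)+4\sum_{j,l<i}q_2(Y_j,Y_l).$$

Its variance is at most $C(r/n+1/(nk))\le Cv_n/n^2$. So the sum of the conditional variances has mean $(1+o(1))v_n$ and variance $O(v_n)=o(v_n^2)$. The martingale central limit theorem ([15], Corollary 3.1) completes the proof. □

The next theorem gives lower bounds without any moment or tail condition. The variance of a variable that is not square integrable is taken to be $+\infty$. Perimeter is understood in the sense of De Giorgi.

**Theorem 2.2.** *Let $f$ be an a.e. continuous p.d.f., and let* (3) *hold.*

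(i) *We have $\liminf n\operatorname{Var}\hat G_n\ge\operatorname{Var}\log f(X_1)$.*

(ii) *If $f$ is uniform on a set $D$ of finite perimeter, then $\liminf n\operatorname{Var}\hat G_n/s_n^2(D)\ge1$.*

*Proof.* With the other points fixed and $k\le n-2$, we have $S(\mathcal Y_n)=p\log|Y_1|+O(1)$ as $|Y_1|\to\infty$. We may therefore assume that $\mathbf E\log^+|X_1|<\infty$. Put

$$\phi_1(x)=\mathbf E\Delta_xS(\mathcal Y_{n-1}),\qquad\phi_2(x,x')=\mathbf E\Delta_x\Delta_{x'}S(\mathcal Y_{n-2}).$$

The first two terms of the Hoeffding decomposition give

$$\operatorname{Var}S(\mathcal Y_n)\ge n\operatorname{Var}\phi_1(Y_1)+\tbinom n2\,\mathbf E\bar\phi_2(Y_1,Y_2)^2, \tag{22}$$

where $\bar\phi_2$ is centered in both variables, as $\bar q$ was.

(i) It is shown in the Appendix that, at every continuity point $b$ with $f(b)>0$,

$$\phi_1(b/r)\to-1-\log f(b). \tag{23}$$

Now apply Fatou's lemma to $\operatorname{Var}\phi_1(Y_1)=\frac12\mathbf E(\phi_1(Y_1)-\phi_1(Y_2))^2$.

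(ii) Let $|D|=1$. If $p=1$, then $D$ is a finite union of intervals up to a null set, and Theorem 2.1 applies. Let $p\ge2$. Since $f$ is a.e. continuous, we may take $D$ open. It suffices to consider subsequences along which $\operatorname{Var}S(\mathcal Y_n)=O(v_n)$. Then $\operatorname{Var}\phi_1(Y_1)\to0$, so $\mathbf E\phi_1(Y_1)\to-1$ by (23).

We use De Giorgi's structure theorem (Maggi [16], Chapter 15). Let $\mathcal H$ denote $(p-1)$-dimensional Hausdorff measure. The reduced boundary $\partial^*D$ has measure $\operatorname{Per}(D)$, and up to a null set it is a countable union of compact subsets of $C^1$ hypersurfaces. For $b\in\partial^*D$ with inner normal $\nu$, the sets $(D-b)/r$ converge locally in measure to $\{x\cdot\nu>0\}$. Their Gauss–Green measures, and the total variations of these measures, converge locally weakly.

For such $b$, and $x$ with $x\cdot\nu$ regular, we show in the Appendix that

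$$\phi_1(b/r+x)\to h(x\cdot\nu)-1. \tag{24}$$

By Fatou's lemma, for $K>2$,

$$\liminf\int_{D_n\cap B(b/r,K)}\big(\phi_1(y)-\mathbf E\phi_1(Y_1)\big)^2dy\ge c_{p-1}(K-2)^{p-1}\tau_p^2 .$$

Let $E\subset\partial^*D$ be a finite disjoint union of compact subsets of $C^1$ hypersurfaces. Then $\mathcal H(E\cap B(z,Kr))\le(1+o(1))c_{p-1}(Kr)^{p-1}$ uniformly in $z$. Integrating the last display over $b\in E$, and using Fatou's lemma and Fubini's theorem, we get

$$\liminf r^{-1}\operatorname{Var}\phi_1(Y_1)\ge(1-2/K)^{p-1}\tau_p^2\,\mathcal H(E).$$

Letting $K\to\infty$ and $\mathcal H(E)\to\operatorname{Per}(D)$ gives

$$n\operatorname{Var}\phi_1(Y_1)\ge(1-o(1))\,\tau_p^2\operatorname{Per}(D)\,nr. \tag{25}$$

For the second term of (22), let $O\subset D$ be a finite union of closed cubes. Choose a bounded Lipschitz open set $D'\supset O$ of volume 1, and let $\phi_2'$ be the kernel belonging to $D'$. The Appendix shows that

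$$|\phi_2-\phi_2'|\le e^{-cn}\quad\text{on }(O/r)^2. \tag{26}$$

Let $\Pi$ be the orthogonal projection onto the kernels that are supported on $(O/r)^2$ and have zero integral in each variable. It annihilates functions of one variable. Below, norms refer to the measure $\mu^2/n^2$, and $q$ is the kernel of (20) for $D'$. By (20) and (26),

$$\tbinom n2\,\|\Pi\bar\phi_2-2\Pi q\|^2=o(v_n).$$

Moreover, $\Pi q=q+O(1/n)$ on $(O/r)^2$. As in (21), it follows that $\binom n2\|2\Pi q\|^2\sim|O|\,\sigma_p^2n/k$. Thus the second term of (22) is at least $|O|\,\sigma_p^2n/k-o(v_n)$. Let $|O|\to1$ and add (25). □

We can now answer the question of Section 1. Put

$$V_p=(p+1)\big(\sigma_p^2\,\tau_p^{2p}\big)^{1/(p+1)},\qquad k_n^*=\big(\sigma_p^2/\tau_p^2\big)^{p/(p+1)}\,n^{1/(p+1)} .$$

**Corollary 2.1.** *Let $f$ be an a.e. continuous p.d.f. on $\mathbb R^p$ that is not uniform on a set of infinite perimeter. Under* (3),

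$$\liminf_{n\to\infty}\,n^{(p+2)/(p+1)}\operatorname{Var}\hat G_n\ge V_p .$$

*The sequence on the left converges to $V_p$ if and only if $f$ is uniform on a ball and $k_n\sim k_n^*$.*

*Proof.* If $f$ is not uniform, the sequence tends to infinity by Theorem 2.2 (i). Let $f$ be uniform on $D$, and put $a=k/n^{1/(p+1)}$. By the inequality between the arithmetic and geometric means,

$$n^{1/(p+1)}s_n^2(D)=\sigma_p^2/a+p\,\tau_p^2J(D)\,a^{1/p}\ge V_p\,J(D)^{p/(p+1)}.$$

Equality holds only if $\sigma_p^2/a=\tau_p^2J(D)a^{1/p}$, and the middle expression tends to infinity as $a\to0$ or $a\to\infty$. By the isoperimetric inequality ([16], Chapter 14), $J(D)\ge1$, with equality only for balls, up to null sets. Theorem 2.2 (ii) now gives the bound and the necessity of the two conditions. Theorem 2.1 gives their sufficiency. □

**Remark 2.** We do not know whether the two regularity conditions on $f$ in Corollary 2.1 can be removed.

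## 3. COMPARISON WITH A SIMULATION STUDY

Let $p=1$. On the half-line, $\rho_y=2-y$ and $w_y=2/(2-y)$ for $0<y<1$. Hence (8) gives

$$h(t)=1-\frac t2-\log2+\log^+(2-t),\quad0<t<2,\qquad\tau_1^2=\frac{23}{12}-\log4 .$$

For the uniform distribution on $[0,1]$, Theorem 2.1 reads

$$\operatorname{Var}\hat G_n\sim\frac{11}{6nk}+\Big(\frac{23}{12}-\log4\Big)\frac k{n^2}.$$

The least value of the right-hand side is about $1.972\,n^{-3/2}$, at $k$ near $1.859\sqrt n$.

For this distribution the bias of (2) is exactly $(\log4-1)k/n+\log n-\psi(n)$; see [8], Example 1, where $n-1$ replaces $n$ inside the logarithm. Adding its square to the variance, we obtain the following.

**Corollary 3.1.** *If $f$ is uniform on $[0,1]$ and* (3) *holds, then*

$$\mathbf E\big(\hat G_n-H(f)\big)^2\sim\frac{11}{6nk}+(\log4-1)^2\frac{k^2}{n^2}.$$

*Hence the root mean squared error (RMSE) has the order $(nk)^{-1/2}$ conjectured in* [1] *if and only if $k=O(n^{1/3})$. It is asymptotically least when $k^3\sim11n/\big(12(\log4-1)^2\big)$, and then*

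$$\sqrt{nk}\cdot\mathrm{RMSE}\to\frac{\sqrt{11}}2=1.658\ldots$$

Table 1 compares this with the Monte Carlo results in Table 2 of [1]; no new simulations were made. The nearly constant values reported there are close to $\sqrt{11}/2$. The rule $k=0.44\log^2n$ fitted in [1] is close to the optimum $1.831\,n^{1/3}$ at these sample sizes, although its order is different.

**Table 1.** The uniform distribution on $[0,1]$

| $n$ | 500 | 1000 | 2000 | 5000 | 7000 |
|---|---|---|---|---|---|
| $\sqrt{nk_n}\cdot$RMSE, from [1] | 1.73 | 1.71 | 1.68 | 1.67 | 1.63 |
| $0.44\log^2n$ | 17.0 | 21.0 | 25.4 | 31.9 | 34.5 |
| $1.831\,n^{1/3}$ | 14.5 | 18.3 | 23.1 | 31.3 | 35.0 |

## APPENDIX

### Proof of (17)

*The kernels of $W_y$.* Let $\gamma(u)=e^{-u}u^{k-1}/(k-1)!$ be the density of $U=U_y$. Let $N(u)$ be the number of points in the ball of mass $u$ about $y$. For $z=(z_1,\dots,z_j)$ put $M_y(z)=k\max_i|z_i-y|^p$, so that $\mu^j\{M_y\le u\}=u^j$.

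For bounded $\varphi$, the $j$th kernel of $\varphi(N(u))$ is $\mathbf 1\{M_y\le u\}\,\partial_u^j\mathbf E\varphi(N(u))$. Since $U=\int_0^\infty\mathbf 1\{N(u)<k\}\,du$, the centered variable $kW_y$ has kernels $a_j(M_y(z))$, where

$$a_1(u)=\mathbf 1\{u\le k\}-\mathbf P\{U>u\},\qquad a_j=\gamma^{(j-2)},\quad j\ge2 .$$

Put $e_i(u)=u^{i+1}\gamma^{(i)}(u)^2/i!$ and $\lambda_i=\int_0^\infty e_i$. Lemma 2.1 (i), applied to $\mathbf 1\{N(u)=k-1\}$, gives

$$\sum_{i\ge0}e_i(u)=u\gamma(u),\qquad\sum_{i\ge0}\lambda_i=k. \tag{27}$$

Define

$$\Theta(v)=\sum_{j\ge1}\frac1{j!}\int_v^\infty a_j(u)^2\,d(u^j)=\int_v^\infty a_1^2+\sum_{i\ge0}\frac1{i+1}\int_v^\infty e_i .$$

By (10) and (27),

$$\Theta(0)=\mathbf E(kW_y)^2\le C\sqrt k,\qquad\Theta(v)\le2\int_v^\infty u\gamma(u)\,du\le Ce^{-cv}\quad(v\ge2k). \tag{28}$$

By (9), the kernels of $k\sum_{y\in\mathcal P\cap A}W_y$ are $t_j^A+\tilde t_j^A$, where $a_0=0$ and

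$$t_j^A(z)=\int_Aa_j(M_y(z))\,\mu(dy),\qquad\tilde t_j^A(z)=\sum_{l=1}^j\mathbf 1_A(z_l)\,a_{j-1}(M_{z_l}(z)).$$

Since $k^2v_n\asymp nk+nrk^2$, it suffices to prove the following three bounds, with norms in $L_2(\mu^j)$:

$$\|t_2^A-\tilde\omega_A\|^2=o(nk),\qquad\sum_{j\ne2}\frac{\|t_j^A\|^2}{j!}\le C\big(n\sqrt k+nrk^{3/2}\big),\qquad\sum_j\frac{\|\tilde t_j^A\|^2}{j!}=o(nk). \tag{29}$$

*A monotonicity property.* Let $j\ge2$ and $u=ks^p$. The set $\{y:M_y(z)\le u\}$ is the convex set $\Omega_s=\bigcap_iB(z_i,s)$. By the coarea formula, its mass is an absolutely continuous function of $u$, with derivative

$$F_z(u)=\frac{\mathcal H(\partial\Omega_s)}{pc_ps^{p-1}},$$

taken as 0 when $\Omega_s$ has empty interior. The sets $(\Omega_s-z_1)/s=\bigcap_iB((z_i-z_1)/s,1)$ lie in the unit ball and, by convexity, increase with $s$. Surface area of convex bodies is monotone under inclusion. Therefore *$F_z$ is nondecreasing and $0\le F_z\le1$*.

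For fixed $z_1$, the integral of $\mu(\Omega_s)$ over $z_2,\dots,z_j$ equals $u^j$. Hence

$$\int F_z(u)\,\mu(dz_2)\cdots\mu(dz_j)=ju^{j-1}. \tag{30}$$

Let $t_j$ be $t_j^A$ with $A$ replaced by $\mathbb R^p$. Then $t_1=0$, and $t_j(z)=\int\gamma^{(j-2)}(u)F_z(u)\,du$ for $j\ge2$.

*The first bound in (29).* For $j=2$ we have $\mu(\Omega_s)=u\,\omega(|z_1-z_2|/s)$, so $F_z(k)=\tilde\omega(|z_1-z_2|)$. The kernels $t_2^A$, $t_2$ and $\tilde\omega$ take values in $[0,1]$, so $L_1$ bounds suffice. By (15),

$$\int|t_2^A-\mathbf 1_A(z_1)t_2|\,d\mu^2\le\int|\mathbf 1_A(y)-\mathbf 1_A(z_1)|\,\gamma(M_y(z))\,d\mu^3\le Cnr\int\Big(1+\frac uk\Big)\gamma(u)\,d(u^2)\le Cnrk.$$

By the monotonicity of $F_z$ and (30),

$$\int\mathbf 1_A(z_1)\,|t_2(z)-F_z(k)|\,d\mu^2\le2n\,\mathbf E|U-k|\le2n\sqrt k .$$

Inserting the factor $\mathbf 1_A(z_2)$ costs a further $O(nrk)$. All three errors are $o(nk)$.

*The second bound in (29).* For $j\ge3$, integration by parts gives $t_j(z)=-\int\gamma^{(j-3)}dF_z$. The measure $dF_z$ is nonnegative and has mass at most 1, so $t_j(z)^2\le\int(\gamma^{(j-3)})^2dF_z$. By (30),

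$$\frac1{j!}\int t_j(z)^2\,\mu(dz_2)\cdots\mu(dz_j)\le\frac1{(j-2)!}\int\gamma^{(j-3)}(u)^2u^{j-2}du=\frac{\lambda_{j-3}}{j-2}. \tag{31}$$

Let

$$\Phi(x)=\sum_{j\ne2}\frac1{j!}\int a_j(M_0)\,a_j(M_x)\,d\mu^j.$$

We have $\max(M_0,M_x)\ge k|x/2|^p$. By the Cauchy–Schwarz inequality and (28), the same expression with absolute values inside is at most

$$2\,\Theta(0)^{1/2}\,\Theta(k|x/2|^p)^{1/2}\le C\sqrt k\,e^{-|x|}.$$

This justifies Fubini's theorem. Translation invariance and (31) then give $\int\Phi\,d\mu\le\Theta(0)$. Using (15),

$$\sum_{j\ne2}\frac{\|t_j^A\|^2}{j!}=\int\mu\big(A\cap(A+x)\big)\Phi(x)\,\mu(dx)\le n\Theta(0)+Cnr\int(1+|x|)^p|\Phi(x)|\,\mu(dx),$$

which is the required bound.

*The third bound in (29).* The term $j=1$ vanishes, and the term $j=2$ is at most $2n\Theta(0)$. For $j=i+3$, split $a_{j-1}=\gamma^{(i)}$ into its parts on $E=[k-k^{2/3},k+k^{2/3}]$ and on $E^c$.

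For either part, let $N_z$ be the number of indices $l$ for which $M_{z_l}(z)$ lies in the corresponding set. By the Cauchy–Schwarz inequality and symmetry, the squared norm of that part of $\tilde t_j^A$, divided by $j!$, is at most

$$n\int e_i(u)\,\frac{\mathbf E(N_z\mid M_{z_1}=u)}{i+1}\,du,$$

with the integral taken over that set. Under the conditioning, one of $z_2,\dots,z_j$ lies on the boundary of the ball of mass $u$ about $z_1$. The other $i+1$ are independent and uniform in that ball.

On $E^c$ use $N_z\le3(i+1)$. By (27), the sum over $i$ is at most $3n\int_{E^c}u\gamma(u)\,du=o(nk)$.

On $E$ the conditional mean is at most $2+(i+1)\pi_{i,k}$, where

$$\pi_{i,k}=\mathbf P\Big\{\max_{0\le l\le i}|\zeta_l-\zeta_0|^p\le\frac{k+k^{2/3}}{k-k^{2/3}}\Big\}$$

and the $\zeta_l$ are independent and uniform in the unit ball. These probabilities decrease in $i$. For any fixed $i_0$, the sum over $i$ is therefore at most

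$$n(2+i_0)\Theta(0)+nk\,\pi_{i_0,k}.$$

Since $\sup_l|\zeta_l-\zeta_0|=1+|\zeta_0|>1$ almost surely, $\limsup_k\pi_{i_0,k}\to0$ as $i_0\to\infty$. This proves (29), and with it (17). □

### Proof of (18)

For the unit cubes $Q$ of the integer grid, let $\Sigma_Q=\sum_{y\in\mathcal P\cap A\cap Q}\varepsilon_y$. Hölder's inequality and Mecke's formula give

$$\mathbf E\Sigma_Q^4\le\big(\mathbf E\mathcal P(Q)^7\big)^{1/2}\Big(\mathbf E\sum_{y\in\mathcal P\cap A\cap Q}\varepsilon_y^8\Big)^{1/2}\le Ck^4\Big(\int_{A\cap Q}\mathbf E\varepsilon_y^8\,dy\Big)^{1/2}.$$

Let $t\ge(2/\kappa)^{1/p}$. Consider the event that $R(y,\mathcal P)\le t$ and $R(y,\mathcal P\cap D_n)\wedge L\le t$ for all $y\in\mathcal P\cap A\cap Q$. The product of its indicator and $\Sigma_Q$ depends only on the points within distance $t$ of $Q$. By (12) and the Poisson tail bound, the event fails with probability at most $Cke^{-ckt^p}\le Ce^{-t}$. Hence

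$$|\operatorname{Cov}(\Sigma_Q,\Sigma_{Q'})|\le C\,\|\Sigma_Q\|_4\|\Sigma_{Q'}\|_4\,e^{-c\operatorname{dist}(Q,Q')},$$

and so

$$\operatorname{Var}\sum_Q\Sigma_Q\le Ck^2\sum_Q\Big(\int_{A\cap Q}\mathbf E\varepsilon_y^8\,dy\Big)^{1/4}. \tag{32}$$

Write $\varepsilon_y=\varepsilon_y'+\varepsilon_y''$, where

$$\varepsilon_y'=\log\frac{U_y}k-\Big(\frac{U_y}k-1\Big)+\frac{Z_y^2}2,\qquad\varepsilon_y''=\big(\xi_y-p\log\rho_y+w_yZ_y'\big)-\Big(\log\frac{U_y}k+Z_y\Big).$$

Taylor's formula, the moments of the gamma law and (10) give

$$\|\varepsilon_y'\|_8\le Ck^{-5/4},\qquad\|\log(U_y/k)+Z_y\|_8\le Ck^{-3/4}. \tag{33}$$

There are $O(n/k)$ cubes, so $\varepsilon'$ contributes $O(nk^{-3/2})=o(v_n)$ to (32).

As a function of $u=km_y(s)$, for $s\le L$, the count $\mathcal P(B(y,s)\cap D_n)$ is a unit rate Poisson process. Extend it independently to all $u$, and let $U'$ be its $k$th arrival time. Then

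$$\xi_y-p\log\rho_y=\int_1^{U'/k}\chi_y(v)\,\frac{dv}v .$$

Here $\chi_y(v)=pm_y(s)/(sm_y'(s))$ if $v=m_y(s)$ with $s<L$, and $\chi_y(v)=0$ otherwise. By (12), $0\le\chi_y\le1/\kappa$. The second bound in (33) also holds for the pair $(U',Z_y')$. Therefore

$$\|\varepsilon_y''\|_8\le\Big\|\int_1^{U'/k}\big(\chi_y(v)-w_y\big)\frac{dv}v\Big\|_8+Ck^{-3/4}.$$

It follows that $k^4\mathbf E(\varepsilon_y'')^8$ is bounded, and that it tends to zero at the points where (13) holds. By (14), its integral over $\{d(y)<2\}$ is $o(r^{1-p})$. This layer meets $O(r^{1-p})$ cubes. By Hölder's inequality, its contribution to (32) is $o(kr^{1-p})=o(v_n)$.

If $d(y)\ge2$, then $\varepsilon_y''=\xi_y-\log(U_y/k)$. This variable is bounded in $L_{16}$ and vanishes unless $R(y,\mathcal P)\ge d(y)\wedge L$. Since $d(y)\le CL$, we get $\|\varepsilon_y''\|_8\le Ce^{-ckd(y)}$. The contribution to (32) is $O(k^2e^{-ck}r^{1-p})=o(v_n)$. □

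### Proof of (23) and (24)

Move the origin to $b/r$. Let $m_y$ correspond to $g_n(y)=f(b+ry)$, so that $B(y,s)$ has probability $km_y(s)/n$. On compact sets, $g_n$ converges boundedly and in measure to a function $g$. In (23), $g$ is the constant $f(b)$ and $x=0$. In (24), $g$ is the indicator of a half-space and $p\ge2$. In both cases we must show that $\phi_1(x)\to h[g](x)-1$. We mark the quantities (7) for $g$ by the superscript $\infty$.

First, $m_y(s)$ and a version of $m_y'(s)$ converge to $m_y^\infty(s)$ and its derivative, uniformly on compact subsets of $\mathbb R^p\times(0,\infty)$. This is clear at a continuity point. In the second case, with $D_n$ translated as above, the Gauss–Green formula gives for a.e. $s$

$$s\,m_y'(s)=p\,m_y(s)+\frac1{c_p}\int_{B(y,s)\cap\partial^*D_n}(z-y)\cdot\nu(z)\,\mathcal H(dz).$$

The right-hand side converges along every convergent sequence of pairs $(y,s)$, because spheres are null for the limiting surface measure when $p\ge2$.

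Let $\beta_n$ be the density of $(n/k)\,\mathrm{Beta}(k,n-k)$, that is,

$$\beta_n(v)=\frac{k(n-1)}n\,\mathbf P\{\mathrm{Bin}(n-2,kv/n)=k-1\}.$$

It concentrates at 1 and tends to zero uniformly outside every neighborhood of 1. The Chernoff bound gives

$$\beta_n(v)\le Ce^{-ckv}(1-kv/n),\qquad2\le v\le n/k. \tag{34}$$

Adding $x$ to $\mathcal Y$ decreases $\log R(y,\mathcal Y)$ by the integral of $ds/s$ over those $s\ge|x-y|$ for which $B(y,s)$ contains exactly $k-1$ points of $\mathcal Y\setminus\{y\}$. With $R=R(x,\mathcal Y_{n-1})$, this yields

$$\phi_1(x)=p\,\mathbf E\log R-\frac1{c_p}\int g_n(y)\int_{|x-y|}^\infty\beta_n(m_y(s))\,\frac{p\,ds}s\,dy. \tag{35}$$

Choose $K\ge1$ such that $m_y^\infty(K)\ge3$ whenever $|x-y|\le K$. For the half-space this is possible because, when $p\ge2$, the volume of a cap of fixed height tends to infinity with the radius. A ball of radius $s\ge K$ that contains $x$ includes a ball of radius $K$ that contains $x$. Hence $m_y(s)\ge2$ whenever $s\ge K\vee|x-y|$.

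For such $s$ put $u=s-|x-y|$. Then $m_y(s)\ge m_y(|x-y|)\vee m_x(u)$, and (34) gives

$$\frac{\beta_n(m_y(s))}s\le Ce^{-ck}\cdot e^{-cm_y(|x-y|)}\cdot\frac{e^{-cm_x(u)}\,(1-km_x(u)/n)}{u\vee1}. \tag{36}$$

The last factor has a bounded integral in $u$. Indeed, for some $\delta>0$ we have $m_x(u)\ge cu^p$ on $[1,\delta/r]$, and the integral beyond $\delta/r$ is at most $C+\mathbf E\log^+|X_1|$.

The middle factor has a bounded integral against $g_n(y)\,dy$. This follows from Stone's lemma in the form given in [17], Lemma 11.1: every probability measure $P$ on $\mathbb R^p$ satisfies $P\{y:P(B(y,|x-y|))\le a\}\le C_pa$. So the radii $s\ge K$ contribute $O(e^{-ck})$ to the double integral in (35).

Consider now $|x-y|\le s\le K$. Where $|m_y^\infty(s)-1|\le1/2$, both $s$ and the derivative of $m_y^\infty$ are bounded away from zero. Substituting $v=m_y(s)$ there, we see that the inner integral in (35) is at most $C+C\log(K/|x-y|)$. We also see that it tends to $w_y^\infty\mathbf 1\{|x-y|\le\rho_y^\infty\}$ unless $|x-y|=\rho_y^\infty$. The exceptional set is null in $\{g>0\}$, so dominated convergence gives the integral term of (8).

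Finally, $m_x(R)$ has density $\beta_n$, so $R\to\rho_x^\infty$ in probability. On $\{R\le K\}$ we have $R^p\ge c\,m_x(R)$, which makes $\log(R\wedge K)$ uniformly integrable. Also,

$$\mathbf E\log^+(R/K)=\int_K^\infty\mathbf P\{R>s\}\,\frac{ds}s\to0,$$

by (34) and the bound on the last factor of (36). Thus $\mathbf E\log R\to\log\rho_x^\infty$, and (35) tends to $h[g](x)-1$. □

### Proof of (26)

We return to the original scale. Let $x,x'\in O$, and let $2\delta$ be less than the distance from $O$ to the complement of $D\cap D'$.

As in (35), $\Delta_x\Delta_{x'}S$ is a sum of integrals $\int(\cdots)\,p\,ds/s$, one for each center $y$ among $x$, $x'$ and the sample points. Each integral runs over the radii for which $B(y,s)$ contains both $x$ and $x'$. The integrand is a function of the number of other sample points in this ball. It is bounded by 1 and vanishes when that number is at least $k$.

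If $s<\delta$, the ball lies in $D\cap D'$, so these radii contribute equally to $\phi_2$ and $\phi_2'$. If $s\ge\delta$, the ball has probability at least $c_p\delta^p$ under either distribution. It then contains fewer than $k$ other sample points with probability at most $e^{-cn}\,\mathbf P\{|X_1-y|>s\}$. Since $\mathbf E\log^+|X_1|<\infty$, these radii contribute $O(ne^{-cn})$ in total, uniformly in $x$ and $x'$. □
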